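# Superlinear Lower Bounds on Gradient Evaluations for Matrix $\ell_{2,1}$-Norm Minimization with Separate Task Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how far the spectral gradient algorithm of Xiao, Wang and Liu can be improved when the loss is a sum of $t$ smooth convex task losses, each on $n$ features. One gradient evaluation then serves all tasks at once. We count the evaluations needed for accuracy $n^{-10}$, with the smoothness constant and the size of the solution bounded by a fixed large power of $n$. With an entrywise $\ell_1$ penalty and polynomially many tasks, $O(n\ln n)$ evaluations suffice. We show that the $\ell_{2,1}$ penalty can force the tasks to be solved one after another. For $t\le\sqrt n/\ln n$, every deterministic algorithm needs $\Omega(nt)$ evaluations in the worst case, which is optimal up to a logarithm. For $t\ge n^3$, deterministic algorithms need $\Omega(n^{5/3}/\ln n)$ evaluations and randomized algorithms need $\Omega((n/\ln n)^{4/3})$. The hard losses are strongly convex but not quadratic.

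## 1 Introduction

Multi-task feature learning fits $t$ predictors on the same $n$ features and asks them to select a common subset. With the predictors stored as the columns of $X$, the standard model [1, 2] is

$$\min_{X\in\mathbb R^{n\times t}}\ \Phi(X)=F(X)+\mu\|X\|_{2,1},\qquad F(X)=\sum_{j=1}^t f_j(X_{:,j}),\tag{1}$$

where $\|X\|_{2,1}$ is the sum of the Euclidean norms of the rows. After dividing by $\mu$, we may take $\mu=1$.

Xiao, Wang and Liu [3] proposed the nonmonotone spectral gradient algorithm NSGL21, which handles a general differentiable $F$ through its values and gradients. They proved that a subsequence of its search directions tends to zero. In their least squares experiments, the iteration count hardly changes as $t$ grows from 50 to 300. Since $\nabla F$ contains the gradient of every task, one may hope that a good enough algorithm always solves $t$ tasks in about as many evaluations as one.

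To our knowledge, earlier results leave this open. The classical theory gives a lower bound of order $n\ln(1/\epsilon)$ from a single task and an upper bound of order $nt\ln(1/\epsilon)$ that ignores the structure [4]; see [5, 6] for further results on unstructured objectives. Dong et al. [7] minimize decomposable functions with a number of *single-component* queries nearly linear in the sum of the component dimensions. If such queries could be batched, about $n$ full gradients would suffice. Lower bounds for distributed, finite-sum and parallel optimization [8–11] use at least one new dimension per round, so they do not go beyond $n$ rounds.

Our first contribution is a deterministic lower bound (Theorem 1). At inverse polynomial accuracy and polynomial smoothness, separability saves at most a logarithmic factor for up to $\sqrt n/\ln n$ tasks. With $n^3$ tasks, the bound rises to $\Omega(n^{5/3}/\ln n)$. Our second contribution is a bound of $\Omega((n/\ln n)^{4/3})$ for randomized algorithms with $n^3$ tasks (Theorem 2). Both allow unlimited computation between evaluations.

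The proofs arrange the tasks in a relay. Each task hides a search problem of length about $n$ behind a key that the previous task releases. Convexity forces some slack at every handover, and the accumulated slack limits the length of the relay. We reduce it with affine walls placed at the queried points, and with decoy tasks. Chains of hidden vectors come from [4, 10], walls from [11], local smoothing from [12], and hidden sign vectors from [4, 5]. The relay through private variables and the use of decoys are, as far as we know, new.

Section 2 prepares the construction, and Section 3 proves the lower bounds. Section 4 compares them with upper bounds, and Section 5 concludes.

## 2 Construction

### 2.1 Notations and preliminaries

Rows and columns of $X$ are written $X_{i,:}$ and $X_{:,j}$. The Euclidean norm is $\|\cdot\|$, and $\mathbf 1$ is the all-ones vector. For $K\ge1$, we consider the following instances of Problem (1).

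**Assumption 1.** Each $f_j$ is convex, has bounded level sets and has a $K$-Lipschitz gradient. Some minimizer $X^*$ of $\Phi$ satisfies $\|X^*\|_F\le K$.

These instances satisfy the hypotheses of [3]. In one *round*, an algorithm chooses any $X$ and receives $f_j(X_{:,j})$ and $\nabla f_j(X_{:,j})$ for every $j$. Let $N_{\rm det}(n,t,K,\epsilon)$ be the least number of rounds after which some deterministic algorithm outputs $X$ with $\Phi(X)\le\min\Phi+\epsilon$ on every instance. Define $N_{\rm rand}$ likewise for randomized algorithms that succeed with probability at least $1/2$.

In Sections 2 and 3, $n$ exceeds a suitable absolute constant, and

$$d=\lfloor n/3\rfloor,\qquad \delta=n^{-6},\qquad \rho=n^{-9}.$$

For a convex $n$-Lipschitz function $h$, its Moreau envelope is

$$\tilde h(p)=\min_q\Big\{h(q)+\frac{\|p-q\|^2}{2\rho}\Big\}.$$

It is convex, and $h-\rho n^2/2\le\tilde h\le h$. The minimizer $q$ satisfies $\|p-q\|\le\rho n$, and the gradient $\nabla\tilde h(p)=(p-q)/\rho$ is $1/\rho$-Lipschitz.

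**Lemma 1.** Let $h=\max\{h',h''\}$, where $h'$ and $h''$ are convex and $n$-Lipschitz. If $h''(p)\le h'(p)-\delta$, then the envelopes of $h$ and $h'$ have the same value and gradient at $p$.

**Proof.** Let $q$ be the minimizer for $h'$ at $p$. Then $h''(q)\le h'(q)-\delta+2\rho n^2\le h'(q)$. Thus $h\ge h'$ everywhere with equality at $q$, so $q$ is also the minimizer for $h$. ♯

### 2.2 Shared and private variables

A *system* consists of $t_0\le\min\{t,n^3\}$ convex $n$-Lipschitz functions $h_j:\mathbb R^{2d}\times\mathbb R^d\to[0,\infty)$ with a *planted zero*. This means that $h_j(w^\circ,x_j^\circ)=0$ for all $j$, for some vectors $w^\circ,x_1^\circ,\dots,x_{t_0}^\circ$ with entries in $[-n,n]$. The variable $w$ is shared, while $x_j$ is private to task $j$.

For $\xi\in\mathbb R^n$, let $\xi'$ be its first $2d$ entries and $\xi''$ the next $d$. Define

$$f_j(\xi)=\tilde h_j(\xi'-n\mathbf 1,\ n^{16}\xi'')-\frac{\langle\mathbf 1,\xi'\rangle}{\sqrt{t_0}}+\frac{\|\xi\|^2}{8n^{16}}\qquad(j\le t_0).\tag{2}$$

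For $j>t_0$, keep only the last term. A round then amounts to one query to each $\tilde h_j$, and different tasks may be queried at different values of $w$.

**Lemma 2.** The losses in Eq (2) satisfy Assumption 1 with $K=n^{42}$. Suppose $\Phi(X)\le\min\Phi+n^{-10}$. Let $(w_j,x_j)$ be the argument of $\tilde h_j$ at $X_{:,j}$, and let $\bar w$ be the mean of $w_1,\dots,w_{t_0}$. Then

$$h_j(\bar w,x_j)\le n^{-2}\qquad(j\le t_0).\tag{3}$$

**Proof.** The losses are strongly convex, and their gradients are $(n^{41}+1)$-Lipschitz. Let $e\in\mathbb R^t$ have its first $t_0$ entries equal to $t_0^{-1/2}$ and the others zero. Then

$$\Phi(X)=\sum_{j\le t_0}\tilde h_j(w_j,x_j)+\sum_{i\le2d}\big(\|X_{i,:}\|-\langle e,X_{i,:}\rangle\big)+\sum_{i>2d}\|X_{i,:}\|+\frac{\|X\|_F^2}{8n^{16}},$$

and every summand is nonnegative.

Consider the matrix with columns $(w^\circ+n\mathbf 1,\,n^{-16}x_j^\circ,\,0)$ for $j\le t_0$ and zero columns otherwise. The first two sums vanish there. The third is at most $n^{-11}$, and the last term is at most $n^{-10}/2$. Hence $\min\Phi\le n^{-10}$.

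Any $X$ as in the statement, including the minimizer, therefore has $\Phi(X)\le2n^{-10}$ and $\|X\|_F\le4n^3$. This completes the verification of Assumption 1, and it gives

$$\sum_{j\le t_0}\|w_j-\bar w\|^2\le\sum_{i\le2d}\big(\|X_{i,:}\|^2-\langle e,X_{i,:}\rangle^2\big)\le8n^3\cdot2n^{-10}.$$

Thus $h_j(\bar w,x_j)\le2n^{-10}+\rho n^2/2+4n^{-5/2}\le n^{-2}$. ♯

### 2.3 Layers and decoys

Let $1\le T\le d/2-1$ and $b=\lfloor d/(T+1)\rfloor$.

**Lemma 3.** Suppose $\beta=\sqrt{20\ln n/b}\le1/2$. There is a set $U$ of $\lfloor n^3/T\rfloor$ unit vectors in $\mathbb R^b$ such that

(i) $|\langle u,u'\rangle|\le\beta$ for distinct $u,u'\in U$;

(ii) for every $z\in\mathbb R^b$, fewer than $b$ members of $U$ satisfy $\langle u,z\rangle>\beta\|z\|$.

**Proof.** Sample the vectors independently and uniformly from $\{\pm b^{-1/2}\}^b$. By Hoeffding's inequality, some pair violates (i) with probability at most $n^6\cdot n^{-10}$.

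If (ii) fails, some $b$ of the vectors have a sum $\zeta$ with $\|\zeta\|>\beta b$. For a fixed choice of $b$ indices, the coordinates of $\zeta$ are independent and satisfy $\mathbb Ee^{\theta\zeta_i}\le e^{\theta^2/2}$. Averaging over $\theta\sim N(0,1/2)$ gives $\mathbb Ee^{\zeta_i^2/4}\le\sqrt2$. Hence

$$\Pr(\|\zeta\|>\beta b)\le2^{b/2}e^{-\beta^2b^2/4}=(\sqrt2\,n^{-5})^b.$$

There are at most $n^{3b}$ choices, so both properties hold with positive probability. ♯

Both lower bounds use the following layout. Write $w=(y,z)\in\mathbb R^d\times\mathbb R^d$, and let $z_1,\dots,z_T$ be disjoint blocks of $b$ coordinates of $z$. The tasks of the system are the pairs $(s,u)\in\{1,\dots,T\}\times U$. Task $(s,u)$ lies in *layer* $s$ and has the *scale*

$$\lambda=\langle u,z_s\rangle+\beta.$$

Each layer has one *worker* $(s,u_s)$, and its other tasks are *decoys*. The worker of layer 1 is also called the *master*.

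The function of each task is the maximum of finitely many convex $n$-Lipschitz *pieces*, one of which is $0$. The algorithm runs for $N=mT$ rounds, divided into $T$ *stages* of $m$ rounds each.

## 3 Complexity analysis

### 3.1 Deterministic algorithms

We treat two cases together, with $c_0>0$ a small absolute constant.

- **Few tasks.** Let $T=\min\{t,\lfloor c_0\sqrt n/\ln n\rfloor\}$. Use no decoys, by setting $U=\{0\}$ and $\beta=1$.
- **Many tasks** ($t\ge n^3$). Let $T=\lfloor c_0n^{2/3}/\ln n\rfloor$, and take $U$ and $\beta=O(\sqrt{T\ln n/n})$ from Lemma 3.

Put

$$m=\lfloor d/4\rfloor,\qquad \tau=\sqrt{40\ln n/d},\qquad \alpha=2\tau^2\sqrt{T+1},\qquad \gamma=\tau^2\sqrt m.$$

In both cases $T\alpha\to0$. The product $T\beta\gamma$ is $O(c_0)$ in the first case and $O(c_0^{3/2})$ in the second. We may therefore assume

$$T(\alpha+\beta\gamma)\le\tfrac1{40},\qquad \tau,\gamma\le\tfrac13,\qquad (N+1)\delta\le n^{-2}\le\alpha/2.\tag{4}$$

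The adversary creates orthonormal *keys* $v_1,\dots,v_{T+1}\in\mathbb R^d$. For each layer $s$ it also creates orthonormal vectors $g_{s,1},\dots,g_{s,m}\in\mathbb R^d$. With $a_s=\langle v_s,y\rangle$, it uses the affine pieces

$$\begin{aligned}
A_{s,i}&=(1+\gamma)a_s-\langle g_{s,i},x\rangle-\gamma\lambda-4\alpha-i\delta,\\
B_s&=\langle g_{s,m},x\rangle-(1-\gamma)a_{s+1}-\gamma\lambda-4\alpha,\\
C_s&=\langle u_s,z_s\rangle-a_s-\beta-4\alpha.
\end{aligned}$$

To *draw* a vector from a subspace means to take an orthonormal basis $e_1,\dots,e_q$ of it and form $q^{-1/2}\sum_l\pm e_l$ with independent fair signs.

**Algorithm 1 (Adversary)**

**Step 0.** Give every task the pieces $0$ and $\|z_r\|-1$ for $r\le T$. Draw $v_1$ from $\mathbb R^d$ and choose any $u_1\in U$. Give the master the pieces $1-a_1$ and $C_1$. Set $k:=1$.

**Step 1.** Receive the queries of round $k$. For each task, with query $(y^k,z^k,x^k)$, let $y^\perp$ be the component of $y^k$ orthogonal to the existing keys. Let $x^\perp$ be the component of $x^k$ orthogonal to the existing vectors $g$ of its layer. Normalize these to $\hat y$ and $\hat x$, leaving zero vectors unchanged. Give the task the *walls*

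$$\langle\hat y,y\rangle-\tau\sqrt{T+1}-k\delta,\qquad \langle\hat x,x\rangle-\tau\sqrt m\,\lambda-k\delta.\tag{5}$$

**Step 2.** Write $k=(s-1)m+i$ with $1\le i\le m$. Draw $g_{s,i}$ from the subspace orthogonal to $g_{s,1},\dots,g_{s,i-1}$ and to the $i$ private vectors queried at worker $s$ in this stage. Give that worker the piece $A_{s,i}$.

**Step 3.** Answer by Eq (2), using the maximum of the current pieces of each task. If $k=N$, receive the output and create walls as in Step 1 at its points $(\bar w,x_j)$, regarded as queries of round $N+1$.

**Step 4.** If $i=m$, draw $v_{s+1}$ from the subspace orthogonal to the existing keys, and give worker $s$ the piece $B_s$. If also $s<T$, choose $u_{s+1}\in U$ with $\langle u_{s+1},z_{s+1}\rangle\le\beta\|z_{s+1}\|$ at every query made so far to the master. Then give the master the piece $C_{s+1}$.

**Step 5.** Stop if $k=N$. Otherwise increase $k$ by one and return to Step 1.

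Every draw is from a subspace of dimension at least $d/2$. The choice of $u_{s+1}$ is trivial when $U=\{0\}$. Otherwise it is possible because Lemma 3(ii) excludes at most $Nb<n^2\le|U|$ vectors.

**Lemma 4.** For some outcome of the draws, the following holds at every query, including those of round $N+1$. Every key $v$, and every vector $g$ of the queried layer, that is drawn after the query is submitted satisfies

$$|\langle v,\hat y\rangle|\le\tau,\qquad|\langle g,\hat x\rangle|\le\tau.$$

Moreover, the sums over all these later vectors satisfy

$$\sum_v\langle v,\hat y\rangle\le\tau\sqrt{T+1},\qquad\sum_g\langle g,\hat x\rangle\le\tau\sqrt m.$$

**Proof.** Let $p$ be an already determined vector with $\|p\|\le1$. Conditionally on the past, a newly drawn vector $g$ satisfies $\mathbb Ee^{\theta\langle g,p\rangle}\le e^{\theta^2/d}$. By iteration, a sum $S$ of at most $r$ such inner products has $\mathbb Ee^{\theta S}\le e^{r\theta^2/d}$. Hence

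$$\Pr(|S|>\tau\sqrt r)\le2e^{-\tau^2d/4}=2n^{-10}.$$

There are at most $n^3$ tasks, $n^2$ rounds and $n$ conditions per query, so a union bound applies. ♯

Fix such an outcome. At a query, let $H\ge0$ be the largest value of the pieces that the task has at the end of Step 3. The walls give

$$\|y^\perp\|\le H+\tau\sqrt{T+1}+k\delta,\qquad \|x^\perp\|\le H+\tau\sqrt m\,\lambda+k\delta.$$

Later vectors are orthogonal to the earlier ones of their family. So for $v$ and $g$ as in Lemma 4, Eq (4) yields

$$|\langle v,y^k\rangle|\le\tau H+\alpha,\qquad|\langle g,x^k\rangle|\le\tau H+\gamma\lambda+\alpha.\tag{6}$$

**Lemma 5.** The final functions form a system, and the corresponding losses reproduce every answer of Algorithm 1.

**Proof.** For the planted zero, take $y^\circ=\sum_{s\le T+1}v_s$ and $z_s^\circ=u_s$, with unused coordinates zero. Take $x^\circ=\sum_ig_{s,i}$ for worker $s$ and $x^\circ=0$ for decoys.

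At this point all $a_s=1$. Workers have $\lambda\ge1$, and decoys have $\lambda\ge0$ by Lemma 3(i). Direct substitution shows that the initial pieces and all $A_{s,i},B_s,C_s$ are nonpositive. The walls are nonpositive by the two sum bounds in Lemma 4, because $\hat y$ and $\hat x$ are orthogonal to the earlier vectors.

By Lemma 1, it remains to show that a piece added to a task after a query has been answered is at most $H-\delta$ at that query.

- *A later wall.* Its vector $\hat y$ is orthogonal to the keys that existed at the query, so $\langle\hat y,y^k\rangle\le\|y^\perp\|$. The same argument applies to $\hat x$. Its offset is larger by at least $\delta$, so it lies at least $\delta$ below the corresponding wall of round $k$.
- *$A_{s,i}$ at a query before stage $s$.* Both $v_s$ and $g_{s,i}$ are drawn later. Eq (6) gives $A_{s,i}\le3\tau H-\alpha$.
- *$A_{s,i}$ at query $i'<i$ of stage $s$.* Both $g_{s,i}$ and $g_{s,i'}$ are orthogonal to the private vector. Hence $A_{s,i}\le A_{s,i'}-\delta\le H-\delta$.
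- *$B_s$.* Both $g_{s,m}$ and $v_{s+1}$ are drawn after the query is submitted. Eq (6) gives $B_s\le2\tau H-2\alpha$.
- *$C_s$ with $s\ge2$.* Either $u_s=0$, or $\langle u_s,z_s\rangle\le\beta(1+H)$ with $\beta\le1/2$. In both cases $C_s\le(1/2+\tau)H-3\alpha$.

Each bound is at most $H-\delta$ by Eq (4). ♯

**Theorem 1.** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $K\ge n^{42}$ and $0<\epsilon\le n^{-10}$,

$$N_{\rm det}(n,t,K,\epsilon)\ge c\,n\min\Big\{t,\frac{\sqrt n}{\ln n}\Big\}\qquad\text{for every }t\ge1,$$

and

$$N_{\rm det}(n,t,K,\epsilon)\ge c\,\frac{n^{5/3}}{\ln n}\qquad\text{for every }t\ge n^3.$$

**Proof.** Run Algorithm 1 against a deterministic algorithm with $N=mT$ rounds. By Lemma 5, the algorithm makes the same queries and gives the same output on the final instance. Suppose that it succeeds. By Lemma 2, every piece is at most $n^{-2}\le\alpha$ at the output points, which share the same $\bar w$.

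Let $\lambda_s$ be the scale of worker $s$ there. The inequality $C_s\le\alpha$ gives

$$\lambda_s-a_s\le2\beta+5\alpha.$$

The inequality $A_{s,m}+B_s\le2\alpha$ gives

$$(1-\gamma)(a_s-a_{s+1})\le2\gamma(\lambda_s-a_s)+11\alpha.$$

Together they imply

$$a_s-a_{s+1}\le8\beta\gamma+32\alpha.\tag{7}$$

The master enforces $a_1\ge1-\alpha$. The last key is drawn after the output, so Eq (6) with $H\le\alpha$ gives $a_{T+1}\le2\alpha$. Summing Eq (7), we obtain $1\le35\,T(\alpha+\beta\gamma)$, which contradicts Eq (4).

Hence $N_{\rm det}>mT$. The two choices of $T$ give the two bounds. ♯

**Remark 1.** Eq (7) shows what the decoys do. The slack of a worker grows with its scale, and the piece $C_s$ caps that scale. An algorithm could find the cap, and with it the key, by querying the master at $z_s=u_s$. But the master receives only one query per round, and there are too many candidates for $u_s$.

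### 3.2 Randomized algorithms

The walls in Eq (5) depend on the queries, so they cannot be used against a randomized algorithm. The decoys alone still give a superlinear bound.

**Theorem 2.** There are absolute constants $c>0$ and $n_0$ such that, for $n\ge n_0$, $t\ge n^3$, $K\ge n^{42}$ and $0<\epsilon\le n^{-10}$,

$$N_{\rm rand}(n,t,K,\epsilon)\ge c\,(n/\ln n)^{4/3}.$$

**Proof.** Let $T=\lfloor c_0(n/\ln n)^{1/3}\rfloor$ and $m=\lfloor d/(16\ln n)\rfloor$. Take $U$ and $\beta$ from Lemma 3. For small $c_0$ we have $T\beta\le1/40$. Also $\beta\ge n^{-1/2}$.

*The instance.* Let $y_1,\dots,y_{T+1}$ be disjoint blocks of $b$ coordinates of $y$. Choose $v_s\in\{\pm b^{-1/2}\}^b$ for $s\le T+1$, and $u_s\in U$ and $\sigma_s\in\{\pm1\}^d$ for $s\le T$, all uniformly. For $s\le T$ and $i\le d$, let $\theta_{s,i}$ be exponential with mean $n^{-2}$. All these choices are independent. Put $a_s=\langle v_s,y_s\rangle$.

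Every task has the *public* pieces

$$0,\qquad\|y_r\|-1\ \ (r\le T+1),\qquad\|z_r\|-1\ \ (r\le T),\qquad\|x\|_\infty-\lambda.$$

Worker $s$ also has the following pieces, in which $x_i$ is the $i$-th entry of its private vector:

$$\begin{aligned}
A_{s,i}&=\tfrac12\big(2a_s-\sigma_{s,i}x_i-\lambda-3\beta-\theta_{s,i}\big)\qquad(i\le d),\\
B_s&=\tfrac12\big(2\langle\sigma_s,x\rangle/d-\lambda-a_{s+1}-3\beta\big).
\end{aligned}$$

The master also has $1-a_1$ and

$$C_s=\tfrac12\big(\langle u_s,z_s\rangle-a_s-3\beta\big)\qquad(s\le T).$$

A planted zero is given by $y_s=v_s$ and $z_s=u_s$, with $x=\sigma_s$ for worker $s$ and $x=0$ for decoys. So every outcome is a system.

*A simulated run.* Fix the random choices of an algorithm with $N=mT$ rounds. We answer its queries by Eq (2) using only *revealed* pieces.

At the start, the public pieces, $1-a_1$ and $C_1$ are revealed. In each round of stage $s$, before answering, we reveal the unrevealed $A_{s,i}$ that is largest at the query to worker $s$. After the last answer of the stage, we reveal the remaining $A_{s,i}$, the piece $B_s$, and $C_{s+1}$ if $s<T$.

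The queries of stages $1,\dots,s$ are then independent of $v_r$ and $u_r$ for $r>s$. The output is independent of $v_{T+1}$. We claim that each of the following events has probability $1-o(1)$ in the simulated run, uniformly over algorithms.

**(E1)** *At every query of stage $s$, $|a_r|\le\beta\|y_r\|$ for all $r>s$. The same holds at the output $\bar w$ for $r=T+1$.*

By independence and Hoeffding's inequality, each of these at most $n^6$ conditions fails with probability at most $2n^{-10}$.

**(E2)** *At every query to the master in stage $s$, $\langle u_r,z_r\rangle\le\beta\|z_r\|$ for all $r>s$.*

By Lemma 3(ii), the failure probability is at most $TNb/|U|=O(T^2/n)$.

**(E3)** *At every query to worker $s$ in stages $1,\dots,s$, we have $\langle\sigma_s,x\rangle\le d\|x\|_\infty/2$.*

Condition on everything except $\sigma_s$. These queries depend on $\sigma_s$ only through the list of pairs $(i,\sigma_{s,i})$ revealed in the rounds of stage $s$. There are at most $(2d)^m\le e^{d/16}$ such lists. A fixed $x$ violates the inequality with probability at most $e^{-d/8}$. The total failure probability is at most $TNe^{-d/16}$.

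**(E4)** *In every round of stage $s$, each $A_{s,i}$ left unrevealed is at least $\delta$ below the newly revealed piece at the query.*

Condition on everything except $\theta_{s,1},\dots,\theta_{s,d}$. At the query, write $2A_{s,i}=\kappa_i-\theta_{s,i}$, where the $\kappa_i$ are determined by earlier revelations. Revealing the maximizing index $i^*$ and the value $\theta_{s,i^*}$ imposes on each remaining variable exactly the condition

$$\theta_{s,i}>\kappa_i-\kappa_{i^*}+\theta_{s,i^*}.$$

Given all revelations so far, the remaining variables are therefore independent exponentials conditioned to exceed known thresholds. By memorylessness, each is within $2\delta$ of the displayed bound with probability at most $2\delta n^2$. The total failure probability is at most $2Nd\,\delta n^2\le2/n$.

**(E5)** *All $\theta_{s,i}\le\beta$.*

This fails with probability at most $Td\,e^{-\beta n^2}$.

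*The simulated run is the true run.* Assume (E1)–(E5). At a query of stage $s$, let $H$ be the largest value of a revealed piece of the queried task. Then $\|y_r\|,\|z_r\|\le1+H$ and $\|x\|_\infty-\lambda\le H$. By (E1)–(E3), the unrevealed pieces of that task obey

$$\begin{aligned}
2A_{r,i}&\le2\beta(1+H)+H-3\beta&&(r>s),\\
2B_r&\le H+\beta(1+H)-3\beta&&(r\ge s),\\
2C_r&\le2\beta(1+H)-3\beta&&(r>s).
\end{aligned}$$

Each of these pieces is at most $H-\beta/2\le H-\delta$, and (E4) covers the unrevealed $A_{s,i}$. By Lemma 1 and induction on the rounds, the two runs coincide.

*The output fails.* If it succeeded, Eq (3) would make every piece at most $\beta/2$ at the output points. Let $\lambda_s$ and $x$ be the scale and the private vector of worker $s$ there. The piece $C_s$ gives $\lambda_s\le a_s+5\beta$. Averaging the $A_{s,i}$ and using (E5) gives

$$\langle\sigma_s,x\rangle/d\ge2a_s-\lambda_s-5\beta.$$

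The piece $B_s$ then gives

$$a_{s+1}\ge4a_s-3\lambda_s-14\beta\ge a_s-29\beta.$$

Since $a_1\ge1-\beta$, we get $a_{T+1}\ge1-30T\beta\ge1/4$. But (E1) and the public pieces give $a_{T+1}\le2\beta\le1/20$, a contradiction.

The algorithm thus succeeds with probability $o(1)$ on the random instance. On some fixed instance, it succeeds with probability less than $1/2$. ♯

**Remark 2.** Count every trial point of a line search as a round. Theorem 1 then applies to NSGL21 with any deterministic rule for the spectral coefficient, the memory or the stepsize. It also applies to accelerated, quasi-Newton and bundle variants, and Theorem 2 covers their randomized versions. Nonquadratic losses are essential, because $n+1$ rounds determine all quadratic task losses at once.

## 4 Comparison with upper bounds

The bounds in this section follow from known techniques, and we include them to measure the lower bounds. They use accuracy certificates [13], the variational form of the penalty [1], and an outer cutting plane loop as in [14, 15].

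**Lemma 6.** Let $P\subset\mathbb R^q$ be a box and $0<\epsilon'<V$. Starting from $P$, repeatedly take the centroid $p_k$ of the current set, receive a vector $g_k$, and keep the part where $\langle g_k,p-p_k\rangle\le0$. Suppose $|\langle g_k,p-p'\rangle|\le V$ for all $p,p'\in P$. After at most $3q\ln(V/\epsilon')+1$ steps, there are convex weights $\pi_k$ with

$$\sum_k\pi_k\langle g_k,p_k-p\rangle\le\epsilon'\qquad\text{for all }p\in P.$$

**Proof.** If some $g_k=0$, put all the weight on it. Otherwise, Grünbaum's theorem [16] shows that each step multiplies the volume by at most $1-1/e<e^{-1/3}$.

Suppose some $p\in P$ has $\min_k\langle g_k,p_k-p\rangle>\epsilon'$. Then the set $p+(\epsilon'/V)(P-p)$ survives every cut, which contradicts the volume bound. The minimax theorem now gives the weights. ♯

**Theorem 3.** Let $K\ge1$, $0<\epsilon\le1$ and $\ell=\ln(2ntK/\epsilon)$. Then

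$$N_{\rm det}(n,t,K,\epsilon)=O\big(n\ell\cdot\min\{t,n\ell\}\big).$$

If the penalty is replaced by $\sum_{i,j}|X_{i,j}|$, then $O(n\ell)$ rounds suffice.

**Proof.** Optimality gives $\|\nabla F(X^*)\|_F\le\sqrt{nt}$ for either penalty. Hence $V$ is polynomial in $n,t,K$ and $1/\epsilon$ in each application below.

When the $g_k$ are subgradients of a convex function, the point $\sum_k\pi_kp_k$ is $\epsilon'$-optimal on $P$. Applying this to $\Phi$ on $[-K,K]^{n\times t}$ takes $O(nt\ell)$ rounds. For the entrywise penalty, applying it to all columns in parallel with $\epsilon'=\epsilon/t$ takes $O(n\ell)$ rounds.

For the remaining bound, let $\eta\in Q=[\epsilon/(2n),K+1]^n$ and define the jointly convex functions

$$\Psi_j(x,\eta)=f_j(x)+\frac12\sum_i\Big(\frac{x_i^2}{\eta_i}+\frac{\eta_i}{t}\Big),\qquad\Psi(X,\eta)=\sum_j\Psi_j(X_{:,j},\eta).$$

Then $\Psi\ge\Phi$. Moreover, $\Psi(X^*,\eta^*)\le\min\Phi+\epsilon/4$ for $\eta_i^*=\|X^*_{i,:}\|+\epsilon/(2n)$.

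Given $\eta^k$, apply Lemma 6 in parallel to each $\Psi_j(\cdot,\eta^k)$ on $[-K,K]^n$, with accuracy $\epsilon/(4t)$. For each task, average the joint tangent planes of $\Psi_j$ with the resulting weights, and then sum over tasks. Let $X^k$ collect the averaged points, and let $g_k$ be the sum of the averaged $\eta$-gradients. Then

$$\Psi(X,\eta)\ge\Phi(X^k)-\epsilon/4+\langle g_k,\eta-\eta^k\rangle\qquad\text{on }[-K,K]^{n\times t}\times Q.$$

Now apply Lemma 6 on $Q$ to these vectors $g_k$, with accuracy $\epsilon/4$. Averaging the last inequality at $(X^*,\eta^*)$ gives $\Phi(\sum_k\pi_kX^k)\le\min\Phi+3\epsilon/4$. There are $O(n\ell)$ outer steps, each of $O(n\ell)$ rounds. ♯

**Table 1. Worst-case number of rounds for $K=n^{42}$, $\epsilon=n^{-10}$ and $t$ polynomial in $n$.**

| Penalty | Tasks | Algorithms | Lower bound proved here | Upper bound |
|---|---|---|---|---|
| entrywise $\ell_1$ | any | deterministic | – | $O(n\ln n)$ |
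| $\ell_{2,1}$ | $t\le\sqrt n/\ln n$ | deterministic | $\Omega(nt)$ | $O(nt\ln n)$ |
| $\ell_{2,1}$ | $t\ge n^3$ | deterministic | $\Omega(n^{5/3}/\ln n)$ | $O(n^2\ln^2n)$ |
| $\ell_{2,1}$ | $t\ge n^3$ | randomized | $\Omega((n/\ln n)^{4/3})$ | $O(n^2\ln^2n)$ |

## 5 Conclusions

We have shown that, for general smooth convex task losses at inverse polynomial accuracy and polynomial smoothness, no algorithm based on values and gradients solves Problem (1) in a nearly linear number of rounds. For $t\le\sqrt n/\ln n$, the deterministic complexity is $nt$ up to a logarithm. In that range, the center of gravity method applied to the whole matrix is already nearly optimal.

For polynomially many tasks with $t\ge n^3$, the exponent of $n$ lies in $[5/3,2]$ for deterministic algorithms and in $[4/3,2]$ for randomized ones. We have not closed these gaps. The powers of $n$ in $K$, $\epsilon$ and $t$ were not optimized, and the bounds say nothing about well-conditioned losses.
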